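# When Uncertain Noise Helps: Minimum-Error Limits of Channel Coding with Sublinear Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Yang, Zhang and Ma introduced a minimum error probability criterion for channels on sublinear expectation spaces. They showed that rates below $\overline C$, the largest capacity in the family of transition matrices, are achievable. We study how far this can be improved when the noise is IID under the sublinear expectation and the message is uniform and independent of the noise. For finite channels whose noise is determined by the input and output, we give a single-letter capacity with a strong converse. It can be one bit per symbol when $\overline C=0$. For the binary symmetric channel with crossover probability in $[a,b]$, where $0<a<b\le 1/2$, the capacity remains $\overline C$, but the error exponent at low rates improves. We determine its zero-rate limit exactly. This limit is strictly larger than that of the best channel in the family, and the supremum of the ratio is $5/4$.

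## I. Introduction

### A. Motivation

A channel with an uncertain noise law can be judged by its least favorable or its most favorable behavior. Lang, Yang, Zhang and Ma [1] formulate both criteria on a sublinear expectation space. Under the second, the minimum error probability criterion, their Theorem 12 achieves every rate below $\overline C$. They leave the supremum of achievable rates open. They also argue, on conceptual grounds, that an uncertain-distribution channel differs from a classical class of channels [1, Sec. V-C].

The definition of a memoryless channel in [1] keeps one transition matrix for the whole block. For that model, Fano's inequality shows that $\overline C$ cannot be improved. However, nonlinear expectation theory has its own notion of an IID sequence [2], which [1] uses for sources. It allows the law of each symbol to depend on the earlier symbols.

Two questions follow. How much can be gained when the noise is IID in this sense? Does the gain survive when the noise carries no information about the message?

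### B. Related Work in Information Theory

Further work in this framework treats source coding [3] and detection in additive noise [4]. Noise laws of the kind used here generalize Santha–Vazirani sources [5]. A favorable choice of such a law appears in lossy compression as the helpful switcher of [6].

Helpers that describe a channel state or noise to the decoder were studied by Ahlswede and Han [7] and by Bross, Lapidoth and Marti [8]. The closest capacity result is Kim's [9], for a relay with a separate link whose observation is a function of the channel input and output. The direct part of our capacity theorem is an application of compress–forward [10], [11]. Its converse uses a change of measure [12] and Dueck's wringing argument [13].

The zero-rate exponent of a binary symmetric channel (BSC) is known without feedback [14] and with noiseless feedback [15]. Burnashev and Yamamoto [16] obtained an improvement from noisy feedback by concentrating on the two most likely messages. Our encoder has no feedback, and only the noise level adapts. We know of no earlier exact exponent for this setting. The proof borrows three further ideas: later symbols can describe the initial noise, as in Schalkwijk and Kailath [17]; quadratic inf-convolution turns a nonsmooth potential into a strategy [18]; and two costs can be controlled together by Blackwell approachability [19].

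### C. Novel Contributions

We assume throughout that the noise is IID under a sublinear expectation and that the message is uniform and independent of it.

1. For finite channels whose noise is determined by the input and output, we find the minimum-error capacity and prove a strong converse. We give a sharp bound on its excess over $\overline C$.
2. Our main result concerns the uncertain BSC of [1, Sec. V-B] with $0<a\le b\le1/2$. We determine the zero-rate limit of its reliability function, by a construction and a matching lower bound on the error probability.
3. Both results give operational separations between uncertain-distribution channels and classes of channels with the same transition matrices.

### D. Organization

Section II recalls the notions we need, and Section III sets up the model. Section IV states the results, Section V gives examples, and Section VI concludes. Appendix A offers an intuitive explanation. The proofs are in Appendices B–D.

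## II. Basic Notions of Nonlinear Expectation Theory

All alphabets are finite and all logarithms are natural. A *sublinear expectation* $\mathbb E$ is a monotone, constant-preserving, subadditive and positively homogeneous functional. Its conjugate is $\mathcal E[\xi]=-\mathbb E[-\xi]$. The distribution of a random variable $Z$ is described by a nonempty compact convex set $\mathcal K$ of probability vectors, through $\mathbb E[h(Z)]=\max_{p\in\mathcal K}E_p[h]$.

**Definition 1** ([2]). A variable $Z'$ is *independent* of $Z$ if
$$\mathbb E[h(Z,Z')]=\mathbb E\big[\mathbb E[h(z,Z')]_{z=Z}\big]$$
for all $h$. A sequence is *IID* if its terms have the same distribution and each $Z_t$ is independent of $Z^{t-1}$.

Let $\mathcal K^{(n)}$ be the set of laws
$$P(z^n)=\prod_{t=1}^nA_t(z_t),\qquad\text{where }A_t\in\mathcal K\text{ is a function of }z^{t-1}.$$
Applying Definition 1 backward from $t=n$ shows that an IID sequence satisfies
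$$\mathbb E[h(Z^n)]=\max_{P\in\mathcal K^{(n)}}E_P[h].\tag{1}$$

## III. Establishment of the Channel Model

The channel is $Y_t=f(X_t,Z_t)$, where the noise is IID with distribution $\mathcal K$. A code has an encoder $\{1,\dots,M\}\to\mathcal X^n$ and a decoder $\mathcal Y^n\to\{1,\dots,M\}$. The message $S$ is uniform and independent of $Z^n$. By (1), the minimum error probability is
$$\mathcal E\big[I_{\{\hat S\ne S\}}\big]=\min_{P\in\mathcal K^{(n)}}\frac1M\sum_{m=1}^MP(\hat S\neq m\mid S=m).\tag{2}$$
The minimizing law may depend on the code. It is the same for all messages, so the message and the noise are also independent in the classical sense.

**Definition 2.** Let $e(n,M)$ be the least value of (2) over all codes. The *reliability function* is
$$E(R)=\limsup_{n\to\infty}-\tfrac1n\ln e(n,\lceil e^{nR}\rceil).$$

**Definition 3.** The channel has *invertible noise* if $f(x,\cdot)$ is injective for every $x$.

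Every additive-noise channel has invertible noise. The benchmark of [1] is
$$\overline C=\max_{p\in\mathcal K}\max_{P_X}I(X;f(X,Z)),\qquad (X,Z)\sim P_X\times p.$$

**Remark 1.** Restricting (2) to product laws gives a class of channels, compound or arbitrarily varying, with its states chosen favorably. Then $I(X^n;Y^n)\le n\overline C$, so the capacity is $\overline C$.

## IV. Main Results

### A. Capacity under the Minimum Error Probability Criterion

Let $Q$ and $A$ be finitely valued random variables, with $A$ taking values in $\mathcal K$. Let $(Q,X,A,Z)$ have a law of the form $P_Q(q)P_{X|Q}(x|q)P_{A|Q}(p|q)\,p(z)$, and put $Y=f(X,Z)$. Taking the supremum over these laws, define
$$C^*=\sup\ \min\{H(Y|Z,Q),\ I(X,A;Y|Q)\}.\tag{3}$$
Also let $\rho(\mathcal K)=\sup I(A;Z)$.

**Theorem 1.** *Suppose the channel has invertible noise. Then $e(n,\lceil e^{nR}\rceil)$ tends to $0$ if $R<C^*$ and to $1$ if $R>C^*$. Moreover,*
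$$\overline C\le C^*\le\overline C+\rho(\mathcal K).\tag{4}$$

*Proof:* See Appendix B. ∎

Section V shows that both ends of (4) are attained with $\rho(\mathcal K)>0$.

### B. Reliability of the Uncertain Binary Symmetric Channel

Now let $Y=X\oplus Z$, where the probability of $\{Z=1\}$ ranges over $[a,b]$ and $0<a\le b\le1/2$. Every product noise law gives a degraded version of the BSC with crossover probability $a$. The corresponding class of channels therefore has the zero-rate exponent [14]
$$E_0=-\tfrac14\ln\big(4a(1-a)\big).$$
Write $d_s(p,q)=-\ln\big(p^sq^{1-s}+(1-p)^s(1-q)^{1-s}\big)$.

**Theorem 2.** *For $0<a\le b\le1/2$,*
$$\lim_{R\downarrow0}E(R)=E^*:=\frac12\max_{0\le s\le1}\big[d_s(a,1-a)+d_s(b,a)\big].\tag{5}$$
*The same holds with $\liminf$ in the definition of $E(R)$.*

*Proof:* See Appendices C and D. ∎

**Corollary 1.** *If $0<a<b\le1/2$, then $E_0<E^*\le\frac54E_0$. For $b=1/2$, the ratio $E^*/E_0$ tends to $5/4$ as $a\uparrow1/2$.*

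*Proof:* See Appendix D. ∎

Thus noise that ignores the message, and whose conditional flip probability is never below $a$, can make the optimal error probability exponentially smaller than on the BSC with parameter $a$.

**Remark 2.** The converse in Appendix D allows a different noise law for each message. Hence (5) also holds for the opposite order of independence, in which $Z^n$ is independent of $S$.

**Remark 3.** With noiseless feedback, an encoder for the BSC with parameter $a$ can simulate any law in $\mathcal K^{(n)}$. To obtain flip probability $q$, it flips its input with probability $(q-a)/(1-2a)$. The sphere-packing bound holds for the BSC with feedback [20], so the exponent does not improve above the critical rate.

This simulation also shows that Theorem 2 needs some restriction on $b$. At $b=1-a$, the right side of (5) is $d_{1/2}(a,1-a)$, which exceeds the zero-rate feedback exponent $d_{1/3}(a,1-a)$ of [15].

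## V. Application Examples

### A. A Family of Useless Channels with Positive Capacity

Let $Z=(Z',Z'')$ and $Y=(X\oplus Z',Z'')$. Under each law in $\mathcal K$, let $Z'$ be a fair bit independent of $Z''$, and let $\Pr(Z''=1)$ range over a nondegenerate interval.

Every transition matrix in the family has identical rows, so $\overline C=0$. With $X$ uniform and $Q$ constant, the two terms in (3) are $\ln2$ and $I(A;Z'')$. Therefore $C^*=\rho(\mathcal K)>0$, which attains the upper bound in (4). For the interval $[0,1]$ the capacity is one bit, and the law with $Z''_t=Z'_{t-1}$ achieves it.

### B. Additive Noise with an Uncertain Mean

Let $Y=X+Z$ over the integers, with $X\in\{0,1\}$. Let $\mathcal K$ consist of the mixtures of the uniform laws on $\{1,\dots,N\}$ and $\{N+2,\dots,2N+1\}$. Each member is equivalent to an erasure channel of capacity $(\ln2)/N$.

Take $X$ uniform and $A$ uniform on the two extreme laws. Since $Y$ determines $A$, both terms in (3) are at least $\ln 2$. Hence $C^*=\ln2=N\overline C$.

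### C. The Binary Symmetric Channel

For any interval of crossover probabilities,
$$I(X,A;Y|Q)\le\ln2-\min_{p\in\mathcal K}H(p)=\overline C.$$
So the values of $\overline C$ plotted in [1, Fig. 6] are the exact capacities in our model, with a strong converse. The difference from a class of channels appears in the exponent. For $[a,b]=[0.1,0.5]$ we have $E_0<0.256$, while $s=1/2$ in (5) gives $E^*>0.311$.

## VI. Conclusion

Under the minimum error probability criterion, IID noise on a sublinear expectation space can describe its own past to the decoder. We have determined the resulting capacity for finite channels with invertible noise, and the zero-rate exponent of the uncertain BSC for $0<a\le b\le1/2$. We leave open the capacity without invertibility, and the exponent for intervals containing $1/2$ in their interior.

## Appendix A. Why More Noise Can Help: An Intuitive Explanation

This appendix is not used in the proofs. In a good low-rate code, two codewords agree in about half of their positions. On an ordinary BSC, those positions are useless for distinguishing them. They become useful if one of the two hypotheses predicts crossover probability $b$ there and the other predicts $a$. This accounts for the second term in (5).

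There are two difficulties. The noise does not know the message, and raising the noise to separate one pair weakens the separation of other pairs. A linear code removes the first difficulty. Lemmas 1 and 2 below show that the second costs nothing in the exponent when $b\le1/2$.

## Appendix B. Proof of Theorem 1

**Achievability.** We use the compress–forward theorem [10] in the form given by the three-node case of [11, Theorem 1]. Consider a finite memoryless relay channel $p(y,z|x,x_r)$ whose relay input at time $t$ is a function of $z^{t-1}$. For any $p(q)p(x|q)p(x_r|q)p(\hat z|z,x_r,q)$, all rates below
$$\min\{I(X;\hat Z,Y|X_r,Q),\ I(X,X_r;Y|Q)-I(Z;\hat Z|X,X_r,Y,Q)\}$$
are achievable with vanishing average error.

Take $X_r=A$, let $Z$ have law $A$, and put $Y=f(X,Z)$ and $\hat Z=Z$. Every relay strategy then defines a member of $\mathcal K^{(n)}$ that does not depend on the message. The first term equals $H(Y|Z,Q)$, because $X$ is independent of $(A,Z)$ given $Q$. The subtracted term vanishes by invertibility. Thus every $R<C^*$ is achievable.

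**Strong converse.** Suppose that, for infinitely many $n$, a code with $M$ messages has success probability at least $2\gamma>0$ under some $P\in\mathcal K^{(n)}$.

The variables $-\ln A_t(Z_t)-H(A_t)$ are martingale differences with variance at most $|\mathcal Z|$. By Chebyshev's inequality, for large $n$ the event
$$\mathcal G=\Big\{\hat S=S,\ \ -\ln P(Z^n)\ge\sum_tH(A_t)-n^{2/3}\Big\}$$
has probability at least $\gamma$. Let $\tilde P$ be the law of $(S,Z^n)$ conditioned on $\mathcal G$, and let $\kappa=\ln(1/\gamma)$. Then
$$\tilde P(m,z^n)\le e^\kappa P(z^n)/M.\tag{6}$$

Compute all information quantities under $\tilde P$. By (6), its divergence from the original law is at most $\kappa$. The chain rule gives
$$H(S|Z^n)\ge\ln M-\kappa,\qquad I(S;Z^n)\le\kappa,\qquad\sum_tE\,D(\tilde P_{Z_t|S,Z^{t-1}}\|A_t)\le\kappa.\tag{7}$$
On $\mathcal G$, the output determines $S$ and hence, by invertibility, $Z^n$. So (6) and (7) imply
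$$\ln M\le H(Y^n|Z^n)+\kappa,\qquad \ln M\le H(Y^n)-\sum_tE\,H(A_t)+\kappa+n^{2/3}.\tag{8}$$

Start with $\mathcal J=\emptyset$. While some $t$ satisfies $I(X_t;Z^n|X_{\mathcal J})>n^{-1/2}$, add it to $\mathcal J$. By (7) and the chain rule, this stops with $|\mathcal J|\le\kappa\sqrt n$.

Let $T$ be an independent uniform time. Put $Q=(T,X_{\mathcal J})$ and $(X,A,Z,Y)=(X_T,A_T,Z_T,Y_T)$. Since $H(X_{\mathcal J})=o(n)$, (8) yields
$$\tfrac1n\ln M\le\min\{H(Y|Z,Q),\ H(Y|Q)-E\,H(A)\}+o(1),\tag{9}$$
where $H(A)$ is the entropy of the probability vector $A$.

Let $P^\circ$ be the law $\tilde P_Q(q)\tilde P_{X|Q}(x|q)\tilde P_{A|Q}(p|q)p(z)$. The triple $(X_{\mathcal J},X_t,A_t)$ is a function of $(S,Z^{t-1})$. Convexity of divergence, (7) and the choice of $\mathcal J$ therefore give
$$D(\tilde P_{QXAZ}\|P^\circ)=I(X;A|Q)+E\,D(\tilde P_{Z|Q,X,A}\|A)\le n^{-1/2}+\kappa/n.$$
By Pinsker's inequality and uniform continuity of entropy on $\mathcal Y\times\mathcal Z$, replacing $\tilde P$ by $P^\circ$ changes (9) by $o(1)$. Under $P^\circ$, invertibility gives $H(Y|Q)-E\,H(A)=I(X,A;Y|Q)$. Hence $\frac1n\ln M\le C^*+o(1)$.

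**Proof of (4).** For the lower bound, take $A$ and $Q$ constant and use $H(Y|Z)=I(X;Y|Z)\ge I(X;Y)$. For the upper bound,
$$I(X,A;Y|Q)=I(X;Y|A,Q)+I(A;Y|Q)\le\overline C+I(A;Z|Q)\le\overline C+\rho(\mathcal K).\qquad∎$$

## Appendix C. Proof of the Direct Part of Theorem 2

### 1) Notation

Put
$$g(u)=\ln\cosh u,\qquad \alpha=\tfrac12\ln\tfrac{1-a}a,\qquad\beta=\tfrac12\ln\tfrac{1-b}b,\qquad\Gamma=g(\alpha)-g(\beta).$$
Then $0\le\beta\le\alpha$. We may assume $\alpha>0$, since otherwise $E^*=0$. With $\nu=s\beta+(1-s)\alpha$,
$$d_s(a,1-a)=g(\alpha)-g((2s-1)\alpha),\qquad d_s(b,a)=g(\alpha)-s\Gamma-g(\nu).\tag{10}$$
The derivative of $s\Gamma+g(\nu)$ in $\beta$ is $s(\tanh\nu-\tanh\beta)\ge0$. Comparing with $\beta=0$ gives
$$s\Gamma+g(\nu)\ge sg(\alpha)+g((1-s)\alpha).\tag{11}$$

The sum of the two expressions in (10) is concave in $s$, with derivative
$$(\alpha-\beta)\tanh\nu-\int_\beta^\alpha\tanh u\,du-2\alpha\tanh((2s-1)\alpha).$$
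At $s=1/2$ this is nonnegative, because $\tanh$ is concave on $[0,\infty)$. At $s=2/3$ it is negative, because $\tanh\nu-\tanh\beta\le\tanh(\alpha/3)$. From now on, fix a maximizer $s\in[1/2,2/3]$. Then
$$E^*=g(\alpha)-G^*/4,\qquad G^*=2s\Gamma+2g(\nu)+2g((2s-1)\alpha).$$

Identify the bits $0,1$ with the signs $+1,-1$, and let $W_\mu(y)=e^{\mu y}/(2\cosh\mu)$. Sending the sign $c$ with crossover probability $a$ or $b$ produces the law $W_{c\alpha}$ or $W_{c\beta}$, respectively. For a probability vector $\theta$, define
$$J(\theta,\mu)=-\ln\sum_{y=\pm1}\prod_mW_{\mu_m}(y)^{\theta_m}=\sum_m\theta_mg(\mu_m)-g\Big(\sum_m\theta_m\mu_m\Big).$$
This is concave in $\theta$. It lies in $[0,g(\alpha)]$ when all $|\mu_m|\le\alpha$.

### 2) One block

Fix $\delta\in(0,1/2)$. For large $\ell$, let $k=\lfloor\delta^2\ell\rfloor$. There is a linear map $c:\mathbb F_2^k\to\mathbb F_2^\ell$ such that distinct indices give words at distance between $(\frac12-\delta)\ell$ and $(\frac12+\delta)\ell$. Indeed, by Hoeffding's inequality a random linear map fails with probability at most $2^{k+1}e^{-2\delta^2\ell}<1$.

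A *plan* assigns a parameter $\mu_{m,t}$ to each index $m\in\mathbb F_2^k$ and position $t\le\ell$. We use two kinds.

- The *idle plan* has $\mu_{m,t}=c_t(m)\alpha$ throughout.
- The *plan $(i,j)$* is the same, except that $\mu_{j,t}=c_t(j)\beta$ wherever $c_t(j)=c_t(i)$.

**Lemma 1.** *Let $\theta$ be a probability vector on $\mathbb F_2^k$. Suppose that some coordinate equals $1-s$, or that all coordinates are at most $1-s$. Then some plan satisfies*
$$\frac1\ell\sum_tJ(\theta,\mu_{\cdot,t})\ge E^*-6\delta g(\alpha).\tag{12}$$

*Proof:* At each position, three distinct codewords show one of four patterns: all agree, or one of the three differs from the others. The pairwise distances determine the frequencies of these patterns, and each frequency is within $3\delta/2$ of $1/4$.

Consider a probability vector supported in three indices, which include $i,j$ if the plan $(i,j)$ is used. Since $g$ is even, $J$ depends only on the pattern. Write its mean over the four patterns as $g(\alpha)-G/4$. Then (12) holds for this vector whenever $G\le G^*$. By concavity, it suffices to express $\theta$ as a mixture of such vectors under one common plan.

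Give the label 1 to a coordinate equal to $1-s$ if there is one, and otherwise to a largest coordinate. Give the label 2 to a largest remaining coordinate. Put $\tau=1-\theta_1-\theta_2$. Then $\theta_1\le1-s$, and either $\theta_2\le\theta_1$ or $\theta_1=1-s$.

*Case 1: $\tau>s/2$.* If $\theta_1=1-s$, then $\theta_2<s/2\le1-s$. So in all cases $\theta_1\ge\theta_2$ are the two largest coordinates, and their sum is at most $1-s/2$. Hence $\theta$ is majorized by $(1-s,s/2,s/2,0,\dots,0)$ and is a mixture of its permutations. Under the idle plan, each of these has
$$G=g(\alpha)+g((2s-1)\alpha)+2g((1-s)\alpha).$$
This is at most $G^*$, by (11) and $2s\ge1$.

In the remaining cases we use the plan $(1,2)$. The vector $\theta$ is a mixture of vectors $(\theta_1,\theta_2,\tau)$ with the mass $\tau$ on a single third index. Each of these has
$$\begin{aligned}G={}&2\theta_2\Gamma+g\big(\theta_2\beta+(1-\theta_2)\alpha\big)+g\big(\theta_2\beta+(\theta_1-\tau)\alpha\big)\\&+g\big((1-2\theta_2)\alpha\big)+g\big((1-2\theta_1)\alpha\big).\end{aligned}\tag{13}$$

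*Case 2: $\tau\le s/2$ and $\theta_2\le\theta_1$.* Now $\tau\le s/2\le\theta_2\le\theta_1\le1-s$. The last three arguments of $g$ in (13) therefore lie in $[0,\nu]$. Their sum equals the first argument, which can be written as
$$\frac{\theta_2}s\,\nu+\Big(1-\frac{\theta_2}s\Big)\alpha.$$
Put $\sigma=g(\nu)/\nu$ and $\chi(u)=g(u)-\sigma u$. This function is convex and vanishes at $0$ and $\nu$. Thus $\chi\le0$ on $[0,\nu]$, and $\chi(\beta)\le0\le\chi(\alpha)$. Substituting $g(u)=\sigma u+\chi(u)$ in (13) gives
$$G\le2\sigma\alpha+2\theta_2\big(\chi(\alpha)-\chi(\beta)\big)+\Big(1-\frac{\theta_2}s\Big)\chi(\alpha).$$
Since $1-\theta_2/s\le2(s-\theta_2)$, we obtain
$$G\le2\sigma\alpha+2s\big(\chi(\alpha)-\chi(\beta)\big)=2s\Gamma+2g(\nu)\le G^*.$$

*Case 3: $\tau\le s/2$ and $\theta_2>\theta_1$.* Then $\theta_1=1-s$, and $(\theta_1,\theta_2,\tau)$ lies on the segment from $(1-s,1-s,2s-1)$ to $(1-s,s,0)$. Case 2 covers the first endpoint, because $s\le2/3$. At the second endpoint, $G=G^*$. Convexity of (13) completes the proof. ∎

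### 3) A potential function

For a real vector $u$ indexed by $\mathbb F_2^k$, let $u_{(1)}\ge u_{(2)}$ be its two largest coordinates. With $\eta=\delta^2/\ell$, define
$$\Phi_0(u)=(1-s)u_{(1)}+su_{(2)},\qquad\Phi(\lambda)=\min_u\Big\{\Phi_0(u)+\frac\eta2\|\lambda-u\|_2^2\Big\}.$$
Both functions are nondecreasing in each coordinate, and both increase by $r$ when $r$ is added to every coordinate. Both are therefore 1-Lipschitz in the maximum norm. In particular, the minimum is attained, and
$$\Phi(0)\le0,\qquad\lambda_{(2)}\le\Phi_0(\lambda)\le\Phi(\lambda)+\frac1{2\eta}.\tag{14}$$

**Lemma 2.** *For each $\lambda$ there is a vector $\theta$ satisfying the hypothesis of Lemma 1 such that, for all $h$,*
$$\Phi(\lambda+h)\le\Phi(\lambda)+\theta\cdot h+\frac\eta2\|h\|_2^2.\tag{15}$$

*Proof:* Let $u$ be a minimizer for $\lambda$, and put $\theta=\eta(\lambda-u)$. Using the same $u$ for $\lambda+h$ gives (15).

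Minimality implies $\theta\cdot h\le\Phi_0'(u;h)$ for every direction $h$, where the right side is the one-sided directional derivative. Taking $h=-e_m$ and $h=\pm\mathbf1$ shows that $\theta$ is a probability vector.

If $u$ has a unique largest coordinate $i$, then $\Phi_0'(u;\pm e_i)=\pm(1-s)$, so $\theta_i=1-s$. Otherwise $\Phi_0'(u;e_m)\in\{0,1-s\}$ for every $m$, so every $\theta_m$ is at most $1-s$. ∎

### 4) The code and the noise law

Fix an integer $B\ge1$ and take $\ell=\lfloor n/(B+1)\rfloor$. The encoder sends $S\in\mathbb F_2^k$ uncoded and then sends $c(S)$ in each of $B$ blocks. Any remaining positions are ignored.

Let $U=Z^k$, so that $Y^k=S\oplus U$. The decoder adds $c(Y^k)$ to each later block. By linearity, it obtains
$$\tilde Y=c(U)\oplus(\text{the noise in that block}).$$
It is enough to recover $U$. Both $U$ and the past blocks of $\tilde Y$ are functions of the past noise alone.

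We define the noise law recursively. Outside the $B$ blocks, use crossover probability $a$. Before each block, let $\lambda_m$ be the log-probability of the past blocks of $\tilde Y$ given $U=m$, starting from $\lambda=0$. Choose $\theta$ by Lemma 2 and a plan by Lemma 1, both as functions of $\lambda$.

Given the past, the noise bits in the block are independent. Their crossover probability is $b$ if the plan is $(i,j)$, $U=j$ and $c_t(i)=c_t(j)$. Otherwise it is $a$. This law belongs to $\mathcal K^{(n)}$ and does not involve $S$.

### 5) The error probability

When a block takes the value $y\in\{\pm1\}^\ell$, the vector $\lambda$ increases by $h(y)$, where
$$h_m(y)=\sum_t\ln W_{\mu_{m,t}}(y_t).$$
Put $\bar h=-\ell\ln(2\cosh\alpha)$. Then $|h_m-\bar h|\le\alpha\ell$ for every $m$. For all indices except possibly one, $h_m-\bar h=\alpha\langle c(m),y\rangle$.

Suppose that $r$ codewords satisfy $|\langle c(m),y\rangle|>2\sqrt\delta\,\ell$. Distinct codewords have inner products of absolute value at most $2\delta\ell$. Applying Cauchy–Schwarz to $y$ and a signed sum of these $r$ words gives
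$$4\delta\ell^2r^2\le\ell(r\ell+2\delta\ell r^2),$$
so $r\le1/(2\delta)$. We can therefore write $h=\bar h\mathbf1+h'+h''$, where $h'$ has at most $r+1\le1/\delta$ nonzero coordinates and
$$\|h'\|_2^2\le\alpha^2\ell^2/\delta,\qquad\|h''\|_\infty\le2\alpha\sqrt\delta\,\ell.$$
Apply (15) to $h'$ and the Lipschitz property to $h''$. This gives
$$\Phi(\lambda+h)\le\Phi(\lambda)+\theta\cdot h+\ell\big(4\alpha\sqrt\delta+\alpha^2\delta/2\big).$$
Moreover, $\sum_ye^{\theta\cdot h(y)}=\exp\{-\sum_tJ(\theta,\mu_{\cdot,t})\}$. By Lemma 1,
$$\sum_ye^{\Phi(\lambda+h(y))}\le e^{\Phi(\lambda)-\ell(E^*-\omega)},\qquad\omega=6\delta g(\alpha)+4\alpha\sqrt\delta+\alpha^2\delta/2.\tag{16}$$

After $B$ blocks, the decoder chooses $\hat U$ to maximize $\lambda_m$ and outputs $Y^k\oplus\hat U$. Iterating (16) and using (14), the error probability for every message is
$$\sum_{\tilde y}\sum_{m\ne\hat U}P(U=m)e^{\lambda_m}\le\sum_{\tilde y}e^{\lambda_{(2)}}\le\exp\Big\{\frac\ell{2\delta^2}-B\ell(E^*-\omega)\Big\}.$$
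Discarding surplus messages, we conclude that for $0<R<\delta^2\ln2/(B+1)$,
$$\liminf_{n\to\infty}-\frac1n\ln e(n,\lceil e^{nR}\rceil)\ge\frac{B(E^*-\omega)-1/(2\delta^2)}{B+1}.$$
Let $R\downarrow0$, then $B\to\infty$, and then $\delta\downarrow0$. This proves the direct part. ∎

## Appendix D. Proofs of the Converse Part of Theorem 2 and Corollary 1

We keep the notation $g,\alpha$ of Appendix C. Fix a code, and let $P_m$ be the output law for message $m$. We use only that, under $P_m$, the conditional flip probability given the earlier outputs always lies in $[a,b]$.

**A close pair.** Fix $\delta\in(0,1/2)$ and an integer $B$. Split the positions into $B$ consecutive blocks of nearly equal length, each at most $\ell=\lceil n/B\rceil$. Call two codewords *close* if their relative distance is at most $1/2+\delta$ in every block.

By Plotkin's bound, fewer than $1+1/(2\delta)$ words can have all pairwise relative distances above $1/2+\delta$ in a given block. Color each pair that is not close by the first block that violates the condition. Ramsey's theorem gives a number $M_0=M_0(B,\delta)$ such that any $M_0$ messages include a close pair. Fix such a pair $m,m'$.

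**A bound for one block.** Let $\theta\in[0,1]$. The function $e^{-d_\theta(p,q)}$ is jointly concave in $(p,q)$, so its minimum over a square is attained at a corner. Hence
$$\begin{aligned}d_\theta(p,q)&\le D_0:=\max\{d_\theta(a,b),d_\theta(b,a)\}&&\text{on }[a,b]^2,\\ d_\theta(p,q)&\le D_1:=d_\theta(a,1-a)&&\text{on }[a,1-a]^2.\end{aligned}$$
In particular, $D_0\le D_1\le g(\alpha)$. Also $(D_0+D_1)/2\le E^*$, because $d_\theta(a,b)=d_{1-\theta}(b,a)$ and $D_1$ is unchanged when $\theta$ is replaced by $1-\theta$.

Given any past outputs, let $\pi$ and $\pi'$ be the conditional laws of the next block under $P_m$ and $P_{m'}$. Sum out its symbols from last to first, using $D_0$ where the codewords agree and $D_1$ where they differ. This gives
$$\sum_y\pi(y)^\theta\pi'(y)^{1-\theta}\ge e^{-\ell E_1},\qquad E_1=E^*+\delta g(\alpha).\tag{17}$$

Partition the block outputs into the sets
$$\mathcal D_j=\{y:j\le\ln(\pi(y)/\pi'(y))<j+1\},\qquad j\in\mathbb Z.$$
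At most $4\alpha\ell+2$ of them are nonempty. By (17), some $j$ satisfies
$$\pi(\mathcal D_j)e^{-(1-\theta)j}\ge\frac{e^{-\ell E_1}}{4\alpha\ell+2}.$$
For this $j$, define
$$L=\ell E_1+\ln(4\alpha\ell+2)+1,\qquad\xi_1=-\ln\pi(\mathcal D_j)-L,\qquad\xi_2=\xi_1+j+1.$$
The law $\tilde\pi=\pi(\cdot\mid\mathcal D_j)$ and the vector $\xi=(\xi_1,\xi_2)$ satisfy
$$\tilde\pi\le e^{L+\xi_1}\pi,\qquad\tilde\pi\le e^{L+\xi_2}\pi',\qquad\theta\xi_1+(1-\theta)\xi_2\le0.\tag{18}$$
Since $\pi(y)\ge a^\ell$, we also have $\|\xi\|_2\le K\ell$ for a constant $K$ depending only on $a$.

**Combining the blocks.** Construct an output law $\tilde P$ one block at a time. Let $\Xi$ be the sum of the vectors $\xi$ along the past, and let $\Xi^+$ be its coordinatewise positive part. Choose $(\theta,1-\theta)$ proportional to $\Xi^+$, or arbitrarily if $\Xi^+=0$. Draw the next block from the corresponding $\tilde\pi$.

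By (18), $\Xi^+\cdot\xi\le0$. Therefore
$$\|(\Xi+\xi)^+\|_2^2\le\|\Xi^++\xi\|_2^2\le\|\Xi^+\|_2^2+K^2\ell^2.$$
On every path, both coordinates of the final $\Xi$ are at most $K\ell\sqrt B$. Multiplying the bounds in (18) and summing over outputs gives
$$\sum_{y^n}\min\{P_m(y^n),P_{m'}(y^n)\}\ge e^{-BL-K\ell\sqrt B}.$$

The left side is a lower bound on the sum of the error probabilities of $m$ and $m'$. If $M\ge M_0$, the messages contain $\lfloor M/M_0\rfloor\ge M/(2M_0)$ disjoint close pairs. Hence
$$e(n,M)\ge\frac1{2M_0}e^{-BL-K\ell\sqrt B}.$$
For every $R>0$, it follows that $E(R)\le E^*+\delta g(\alpha)+K/\sqrt B$. Letting $B\to\infty$ and $\delta\downarrow0$ completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** We have $E_0=g(\alpha)/2$. Taking $s=1/2$ in (5) gives
$$E^*\ge E_0+\tfrac12d_{1/2}(b,a)>E_0.$$
Concavity of $\tanh$ on $[0,\infty)$ implies $g(t\alpha)\ge t^2g(\alpha)$ for $t\in[0,1]$. By (10) and (11), every $s\in[0,1]$ satisfies
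$$d_s(b,a)\le(1-s)g(\alpha)-g((1-s)\alpha)\le s(1-s)g(\alpha)\le g(\alpha)/4.$$
Together with $d_s(a,1-a)\le g(\alpha)$, this gives $E^*\le\frac54E_0$.

For $b=1/2$, the choice $s=1/2$ gives $E^*\ge\frac34g(\alpha)-\frac12g(\alpha/2)$. Since $g(u)\sim u^2/2$ as $u\to0$, the ratio $E^*/E_0$ tends to $5/4$. ∎
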